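\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\bar n}
\newcommand{\bp}{\bar p}
\newcommand{\bth}{\bar\theta}

\title{On the Single-Round Privacy of Gaussian Thompson Sampling:\\
With Two Arms, One Action Has the Same\\ Asymptotic Privacy Loss as All of Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary of main results}

\citet{td18} state that the $T$ actions of Thompson Sampling with Gaussian prior have privacy loss $O(\ln^2T)$ at $\delta=T^{-4}$. We show that this cannot be improved even if every action but the last is hidden. With two arms and worst-case rewards in $[0,1]$, fixed in advance, the last action alone has privacy loss $(\frac12+o(1))\ln^2T$. This is also the loss of the whole sequence, including the constant. The two losses still agree asymptotically when the sampling variance is inflated. Our main result is Theorem~\ref{thm:one}, which constructs rewards that make the algorithm test its own hidden past and report the outcome in its last action. Theorem~\ref{thm:all} shows that this test is asymptotically optimal.

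Throughout, there are two arms, $L=\ln T$, and the sampling variance is multiplied by $c\ge1$. The standard normal density and distribution function are $\phi$ and $\Phi$. A \emph{table} $g\in[0,1]^{T\times2}$ lists the reward of each arm in each round, and $I_t$ is the action in round $t$. All $o(1)$ terms are for $T\to\infty$ and are uniform in $c$, in the parameter $s$ below, and in the tables.

\begin{theorem}[Leakage of one action]\label{thm:one}
Let $1\le c\le L^4$. There is $\mu_-=(1+o(1))L/\sqrt c$ such that, for every $s\in[-L,L]$, there are tables $g^+\ge g^-$ that differ in one entry and satisfy
\begin{align*}
\PP_{g^+}(I_t=2\text{ for all }t\ge 3T/L)&\ge(1-o(1))\,\Phi(s),\\
\PP_{g^-}(I_t=2\text{ for some }t\ge 3T/L)&\le(1+o(1))\,\Phi(s-\mu_-).
\end{align*}
In particular, both bounds hold for the event $\{I_T=2\}$.
\end{theorem}

\begin{theorem}[Leakage of all actions]\label{thm:all}
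Let $c\ge1$ and let $T$ be large. There is $\mu_+=(1+o(1))L/\sqrt c$ such that, for all two-armed tables $g,\tilde g$ that differ in one round and every set $\mathcal E$ of action sequences,
\[
\PP_g(\mathcal E)\le\Phi\bigl(\Phi^{-1}(\PP_{\tilde g}(\mathcal E))+\mu_+\bigr)+e^{-L^{3/2}/2}.
\]
\end{theorem}

Let $\epsilon_{\rm one}$ and $\epsilon_{\rm all}$ be the least $\epsilon\ge0$ for which $I_T$ and $(I_1,\dots,I_T)$, respectively, are $(\epsilon,\delta)$-differentially private.

\begin{corollary}[Hiding does not amplify privacy]\label{cor:eps}
Fix $\nu>0$ and let $\delta=T^{-\nu}$. With two arms and any $c\ge1$, both $\epsilon_{\rm one}$ and $\epsilon_{\rm all}$ are
\[
(1+o(1))\left(\frac{L^2}{2c}+\sqrt{\frac{2\nu L^3}{c}}\right)+o(1).
\]
\end{corollary}

Take $\delta=T^{-4}$ and a fixed target $\epsilon>0$. Theorem 2 of \citet{td18} proposes $c=L^2/\epsilon$. With that choice the last action alone has loss $(1+o(1))\sqrt{8\epsilon L}$, so the proposed guarantee fails. The least inflation that reaches the target is $c=(8+o(1))L^3/\epsilon^2$, whether one action is released or all of them.

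\begin{corollary}[One reward can decide the total reward]\label{cor:total}
For two arms and $c=1$, there are tables $g^+\ge g^-$ that differ in one entry and have the following property. With probability $1-o(1)$, the algorithm collects total reward $(1-o(1))T$ on $g^-$ and $O(T/\ln T)$ on $g^+$.
\end{corollary}

\section*{Introduction}

In each round of a bandit problem, a player chooses an arm and sees only that arm's reward. Suppose arm $i$ has been played $k_i$ times, with total reward $S_i$. Thompson Sampling with Gaussian prior \citep{ag13} draws independent samples from
\[
\Gauss\left(\frac{S_i}{k_i+1},\ \frac{c}{k_i+1}\right),\qquad i=1,2,
\]
and plays the arm with the larger sample. The original algorithm has $c=1$.

This randomness also protects the rewards. \citet{mt15} obtained a private variant of Thompson Sampling by adding noise. \citet{td18} proposed that the sampling noise suffices. Their argument is that a Gaussian sample reveals less and less about any one reward as $k_i$ grows. It is a sketch, and it does not account for the rounds in which an arm is sampled but not played. \citet{ou24} proved that the action sequence is $\sqrt{T/2}$-Gaussian differentially private in the sense of \citet{drs22}. \citet{hu25} obtained better trade-offs for a modified algorithm. These works give upper bounds for an observer who sees every action.

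A user of a recommender system, however, sees only their own recommendation. If the leakage per sample decays, then a late action ought to be nearly harmless. We show that it is not, although it is a single bit. We know of no earlier lower bound on the privacy loss of one action of this algorithm.

The closest work concerns noisy gradient descent. Hiding the intermediate iterates improves privacy for smooth convex losses \citep{fmtt18,at22}. It need not do so for specially designed non-convex objectives \citep{ann24,cbp24,steinke25}. The idea of making an algorithm accumulate its own likelihood ratio statistic appears in \citet{ann24}. There, the designed loss function reads the current iterate and computes the statistic. Here the update rule is given and the rewards cannot depend on the state, so the computation has to come from the dynamics of Thompson Sampling itself. \citet{kz21} showed that these dynamics can give random limiting allocations when the arms are tied. Our question is whether one specified reward can control the allocation.

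Theorem~\ref{thm:all} uses the classical Skorokhod embedding. A related simulation argument for Gaussian privacy is due to \citet{st22}. Charging mainly for the rounds in which an arm is played is in the spirit of target charging \citep{cl23}.

We use the definitions of \citet{td17}. An output $O$ is $(\epsilon,\delta)$-differentially private if $\PP_g(O\in\mathcal E)\le e^\epsilon\PP_{\tilde g}(O\in\mathcal E)+\delta$ for all sets $\mathcal E$ and all tables $g,\tilde g$ that differ in one round. Their Definition 2.1 takes $O=I_T$. Their Definition 2.2, which is the one adopted by \citet{td18}, takes $O=(I_1,\dots,I_T)$. Both range over all tables, and the tables we construct are real-valued and non-stationary.

\section*{Results}

We divide all rewards and samples by $\sqrt c$. The sampling variance is then $1/(k_i+1)$, and rewards lie in $[0,h]$, where $h=c^{-1/2}$. We always assume that $T$ is large enough.

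\subsection*{The construction for Theorem~\ref{thm:one}}

The idea is as follows. Arm 2 is played almost always, and its posterior mean acts as a threshold that we can steer. A surplus in the reward sum of arm 1 earns it extra pulls, until its posterior has narrowed enough to offset the surplus. We then slowly lower the reward of arm 1. The extra pulls were made at the earlier, higher reward, so they enlarge the surplus, which earns more pulls. We choose the speed of this feedback so that the noise it collects is, to first order, that of the likelihood ratio test. Finally we raise the rewards of both arms. If arm 1 has a surplus of pulls, its mean responds too slowly and it is abandoned. If it has a deficit, it takes over.

\paragraph{Conventions.}
Here $L^{-2}\le h\le1$. Set
\[
a=L^{-3},\qquad Q=e^{\sqrt L},\qquad \omega=L^2/T.
\]
Every fixed power of $L$ is $Q^{o(1)}$, and $Q=T^{o(1)}$. The notation $\tO$ hides an absolute power of $L$. An event is \emph{negligible} if it has probability $O(e^{-L^3})$. We use two standard results.

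\begin{itemize}
\item \citet{freedman75}: a martingale started at zero, with increments bounded by $B$ and predictable variation at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx/3))$. So polynomially many (in $T$) such martingales are all $\tO(\sqrt V+B)$, outside a negligible event.
\item \citet{feller43}: let $S$ be a sum of independent centred variables bounded by $B$, with total variance $1$. Then $\PP(S>x)=(1+o(1))\Phi(-x)$, uniformly as $(1+|x|^3)B\to0$.
\end{itemize}

Several proofs \emph{stop} the process at the first round in which some bounds fail. Concentration is then applied to the stopped martingales, so the resulting estimates hold up to and including that round. If these estimates imply the bounds, the process never stops.

\paragraph{The state.}
Before round $t$, let
\[
n_t=k_1+1,\qquad n'_t=k_2+1=t+1-n_t,\qquad X_t=S_1-an_t,\qquad \theta_t=S_2/n'_t-a.
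\]
Write the two rewards of round $t$ as $a+r_t$ and $a+r'_t$. Arm 1 is played with probability $p_t=\Phi(Z_t)$, where
\[
Z_t=(X_t/n_t-\theta_t)f_t(n_t),\qquad f_t(n)=\sqrt{n\bigl(1-n/(t+1)\bigr)}.
\]
Let the $V_t$ be independent and uniform on $[0,1]$, and let $J_t=\one\{V_t\le p_t\}$ indicate that arm 1 is played. Then
\begin{equation}\label{eq:dyn}
n_{t+1}=n_t+J_t,\qquad X_{t+1}=X_t+r_tJ_t,\qquad n'_{t+1}\theta_{t+1}=n'_t\theta_t+r'_t(1-J_t).
\end{equation}

\paragraph{The reference path.}
We design the table around a deterministic, real-valued solution of \eqref{eq:dyn} in which $J_t$ is replaced by a prescribed probability $\bp_t=\Phi(-z_t)$. It starts in round $t_1=\lceil T/L\rceil$, with $\bn_{t_1}=Q$ and $\bar X_{t_1}=\beta-a$. The parameter $\beta\in[-3,3]$ will set the threshold of the test. Given $\bp_t$ and $r_t$, define
\begin{gather*}
\bn_{t+1}=\bn_t+\bp_t,\qquad \bar X_{t+1}=\bar X_t+r_t\bp_t,\qquad \bn'_t=t+1-\bn_t,\qquad m_t=\bar X_t/\bn_t,\\
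\bth_t=m_t+\frac{z_t}{f_t(\bn_t)},\qquad r'_t=\bth_{t+1}+\frac{\bn'_t(\bth_{t+1}-\bth_t)}{1-\bp_t}.
\end{gather*}
The last formula is the reward of arm 2 that keeps the reference path on \eqref{eq:dyn}.

For $t_1\le t\le t_3$ we prescribe $\bp_t=\omega\bn_t$, where $t_3$ is the first round with $\omega\bn_t\ge1/Q$. Let $t_2$ be the first round with $\bn_t\ge Q^2$, and put
\begin{gather*}
\ell_t=\ln(1/\bp_t),\qquad N=\bn_{t_3},\qquad z_*=z_{t_3},\qquad m_*=m_{t_3},\\
D=\lceil N/Q\rceil,\qquad t_4=t_3+D,\qquad t_5=t_4+D.
\end{gather*}

\paragraph{The tables.}
The table $g^-$ has six stages.
\begin{enumerate}
\item \emph{Planting}, $t<t_1$. Arm 1 pays $a$. Arm 2 pays $0$ up to round $t_0=\lceil L^6\ln L\rceil$, and $a+\bth_{t_1}$ afterwards.
\item \emph{Settling}, $t_1\le t<t_2$. Here $r_t=0$.
\item \emph{Amplification}, $t_2\le t<t_3$. Let $\lambda_t=2/\ell_t$ if $\ell_t>401\sqrt L$, and $\lambda_t=1/20$ otherwise. Starting from $\sigma_{t_2}=0$ and $A_{t_2}=1$, set
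\begin{gather*}
\kappa_t=\frac{\phi(z_t)}{\sqrt{\bn_t}},\qquad \gamma_t=\frac{\omega\lambda_t}{\kappa_t},\qquad d_t=m_t-\sigma_t+\frac{z_t}{2\sqrt{\bn_t}},\\
\sigma_{t+1}=\sigma_t-\omega\lambda_td_t,\qquad r_t=\sigma_{t+1}+\gamma_t,\qquad A_{t+1}=(1+\omega\lambda_t)A_t.
\end{gather*}
\item \emph{Tilting}, $t_3\le t<t_4$. Here $r_t=m_*$, and $z_t$ rises linearly from $z_*$ at $t_3$ to $3z_*$ at $t_4$.
\item \emph{Race}, $t_4\le t<t_5$. Here $z_t=3z_*$ (also at $t_5$) and $r_t=m_*+\rho$, where $q=\Phi(-3z_*)$ and $\rho=L^3\sqrt N/(qD)$.
\item \emph{Lock-in}, $t\ge t_5$. Arm 1 pays $h$ and arm 2 pays $2a$.
\end{enumerate}
The table $g^+$ is the same, except that arm 1 pays $h$ in one round $\tau\le t_0$, chosen in Lemma~\ref{lem:plant}. Let $b=h-a$ if the table is $g^+$ and $I_\tau=1$, and let $b=0$ otherwise.

\paragraph{Orders of magnitude.}
On $[t_1,t_3]$, the quantity $\ell_t$ falls by $\ln(1+\omega)$ per round. It is $(1+o(1))L$ at $t_2$ and $\sqrt L+o(1)$ at $t_3$. The Gaussian tail estimate $\phi(z)\sim z\Phi(-z)$ gives
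\begin{equation}\label{eq:sizes}
z_t^2\sim2\ell_t,\qquad z_t-z_{t+1}=O(\omega/z_t),\qquad \kappa_t\sim\omega z_t\sqrt{\bn_t},\qquad \gamma_t\sim\frac{\lambda_t}{z_t\sqrt{\bn_t}},
\end{equation}
where $\sim$ means equality up to a uniform factor $1+o(1)$. Also
\[
N\sim\frac{T}{L^2Q},\qquad q=Q^{-9+o(1)},\qquad \rho=\frac{Q^{10+o(1)}}{\sqrt N},\qquad t_5\le\frac{3T}{L}.
\]
We have $\bn_t/t\le\bp_t\le2/Q$ on $[t_1,t_3]$, and $\bn_t\sim N\le t/Q$ on $[t_3,t_5]$. Summing $\ln(1+\omega\lambda_t)$ gives
\begin{equation}\label{eq:A}
A_t\sim(L/\ell_t)^2\ \text{ if }\ell_t>401\sqrt L,\qquad A_t=\Theta(L)\,(Q^{401}\bp_t)^{1/20}\ \text{ otherwise}.
\end{equation}
In particular $A_{t_3}=\Theta(LQ^{20})$.

The noise in our test will be
\[
\Xi=\sum_{t_2\le t<t_3}\frac{\gamma_t\xi_t}{A_{t+1}},\qquad\text{where }\ \xi_t=\one\{V_t\le\bp_t\}-\bp_t.
\]
It is a sum of independent centred variables. It does not depend on $\beta$, and it is independent of $b$.

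\begin{lemma}[The reference path]\label{lem:ref}
\leavevmode
\begin{enumerate}
\item[(a)] On $[t_2,t_3]$ we have $|m_t-\sigma_t|\le0.1\,z_t/\sqrt{\bn_t}$, and hence $d_t\sqrt{\bn_t}/z_t\in[0.4,0.6]$.
\item[(b)] On $[t_1,t_3)$ we have $|\bth_{t+1}-\bth_t|=\tO(\omega/\sqrt{\bn_t})$ and $|r'_t-\bth_{t+1}|=\tO(1/\sqrt{\bn_t})$. On $[t_3,t_5)$ the corresponding bounds are $\tO(1/(D\sqrt N))$ and $\tO(Q^2/\sqrt N)$.
\item[(c)] All entries of $g^-$ lie in $[0,h]$, and those before round $t_5$ lie in $[0,2a]$.
\item[(d)] The summands of $\Xi$ are $O(1/Q)$, and its standard deviation is $v\sim1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $E_t=\bar X_t-\sigma_t\bn_t$ and $H_t=z_t\sqrt{\bn_t}$. We must show $|E_t|\le H_t/10$. This holds at $t_2$, where $|E_{t_2}|\le4$. By the definitions and \eqref{eq:sizes},
\[
E_{t+1}=E_t+\omega\lambda_t(E_t+H_t/2)+\gamma_t\bp_t,\qquad \gamma_t\bp_t=o(\omega\lambda_tH_t).
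\]
Since $\lambda_t\le1/20$, the bound at $t$ gives $|E_{t+1}|\le(1+(0.3+o(1))\omega)H_t/10$. As $H_{t+1}=(1+(0.5+o(1))\omega)H_t$, the bound holds at $t+1$.

(b) We have $m_{t+1}-m_t=\bp_t(r_t-m_t)/\bn_{t+1}$. Before $t_3$, we have $|r_t-m_t|=\tO(1/\sqrt{\bn_t})$ by (a), and each of $z_t,\bn_t,\bn'_t$ changes by a factor $1+O(\omega)$ per round. After $t_3$, the mean $m_t$ changes by at most $q\rho/N=L^3/(D\sqrt N)$ per round, and $z_t,\bn_t,\bn'_t$ change by factors $1+O(1/D)$. This bounds the increments of $\bth_t$. The bounds on $r'_t$ follow from $\omega T=L^2$ and $T/D=\tO(Q^2)$.

(c) By (a), $|\sigma_t|\le\sum_j\omega\lambda_jd_j=\tO(1/Q)$. So $m_t,r_t,\bth_t,r'_t$ are all $\tO(Q^{-1/2})=o(a)$ in stages 2 to 5. Finally, $2a\le h$.

(d) The first claim follows from \eqref{eq:sizes} and $\bn_t\ge Q^2$. Also $v^2\sim\sum_t\omega\lambda_t^2/(2\ell_tA_t^2)$. By \eqref{eq:A}, the rounds with $\ell_t>401\sqrt L$ contribute
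\[
(1+o(1))\int_{401\sqrt L}^{L}\frac{4}{\ell^2}\cdot\frac1{2\ell}\cdot\frac{\ell^4}{L^4}\,d\ell\sim\frac1{L^2}.
\]
In the other rounds $A_t$ grows geometrically from $\Theta(L)$, so $\sum\omega/A_t^2=O(L^{-2})$ over these rounds. They contribute $O(L^{-5/2})$.
\end{proof}

\subsection*{Following the reference path}

For $t_1\le t\le t_5$, define the deviations
\[
x_t=n_t-\bn_t,\qquad y_t=X_t-\bar X_t,\qquad w_t=n'_t(\theta_t-\bth_t).
\]
By \eqref{eq:dyn} and the definition of $r'_t$,
\begin{equation}\label{eq:dev}
\begin{gathered}
x_{t+1}-x_t=J_t-\bp_t,\qquad y_{t+1}-y_t=r_t(J_t-\bp_t),\\
w_{t+1}-w_t=x_t(\bth_{t+1}-\bth_t)-(r'_t-\bth_{t+1})(J_t-\bp_t).
\end{gathered}
\end{equation}
Dropping the index $t$, we have the identity
\[
Z+z=f(n)\left(\frac{y-mx}{n}-\frac{w}{n'}\right)-z\left(\frac{f(n)}{f(\bn)}-1\right).
\]
So whenever $\eta:=|x|/\bn+\bn/t$ is $o(1)$,
\begin{equation}\label{eq:lin}
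\sqrt{\bn}\,(Z+z)=(1+O(\eta))(y-mx)-(1+O(\eta))\frac{zx}{2\sqrt{\bn}}+O\!\left(\frac{\bn|w|}{t}\right).
\end{equation}
Also, if $|Z+z|\le1/z$, then
\begin{equation}\label{eq:prob}
p-\bp=\phi(z)(Z+z)\bigl(1+O(z|Z+z|)\bigr).
\end{equation}

\begin{lemma}[Planting and settling]\label{lem:plant}
There is $\tau\le t_0$ with $\PP(I_\tau=1)=1-o(1)$. Under either table, outside a negligible event,
\[
y_{t_2}=b-\beta,\qquad |x_{t_2}|=\tO(Q),\qquad |w_{t_2}|\le Q^2.
\]
\end{lemma}

\begin{proof}
Consider the first $t_0$ rounds under $g^-$, and let $j=\lceil t_0/\sqrt{\ln L}\rceil$. Here $Z_t=a(1-1/n_t)f_t(n_t)\ge0$. So the expected number of rounds with $n_t<j$ is at most $2j$. Arm 2 is played at most $j$ times while $n'_t<j$. When $n_t,n'_t\ge j$, we have $Z_t\ge(a/2)\sqrt{j/2}\to\infty$. Thus arm 2 is played $o(t_0)$ times in expectation, and a suitable $\tau$ exists. The law of $I_\tau$ is the same under $g^+$.

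Now fix any outcome of the first $t_0$ rounds. For $t_0<t\le t_2$ we have $X_t=b-a$. Hence $|X_t|\le1$ and $y_{t_2}=b-\beta$. For $t_0<t\le t_1$,
\[
\theta_t=\bth_{t_1}-(a+\bth_{t_1})\,n'_{t_0+1}/n'_t,\qquad Q^{-1/2}\le\bth_{t_1}\le a.
\]
This gives $w_{t_1}=\tO(1)$. It also gives $Z_t\le1+2a\sqrt{t_0+1}=O(\sqrt{\ln L})$, so arm 2 has probability $L^{-O(1)}$ in each of these rounds. Outside a negligible event, $n'_t$ therefore reaches $L^5Q$ within $\tO(Q)$ rounds. From then until $t_1$ we have $\theta_t\ge Q^{-1/2}/2$, and so $Z_t\le-L^2$ whenever $n_t\ge L^5Q$. Since $T\Phi(-L^2)$ is negligible, $n_{t_1}=\tO(Q)$.

During settling, stop if $n_t>3Q^2$. Until then, \eqref{eq:dev} and Lemma~\ref{lem:ref}(b) give $|w_t|=\tO(Q^{3/2})$. Consequently
\[
Z+z=-\bth\,(\sqrt n-\sqrt{\bn})+X/\sqrt n-\bar X/\sqrt{\bn}+O(T^{-1/2}).
\]
Let $\Delta=|\sqrt n-\sqrt{\bn}|$. The first term has absolute value at least $z\Delta/(2\sqrt{\bn})$. The others total at most $(6+\Delta)/\sqrt{\bn}$, because $1/\sqrt n\le(1+\Delta)/\sqrt{\bn}$. If $|x|\ge Q$ then $\Delta\ge1/4$, so the first term dominates and $Z+z$ has the sign of $-x$.

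It follows that $x_{t+1}-x_t\le\xi_t$ when $x_t\ge Q$, and $x_{t+1}-x_t\ge\xi_t$ when $x_t\le-Q$. Looking back to the last round with $|x|<Q$, or to $t_1$, we get
\[
|x_t|\le\max\{|x_{t_1}|,Q+1\}+\max_{t_1\le i\le j<t_2}|\xi_i+\dots+\xi_j|=\tO(Q).
\]
So the process does not stop.
\end{proof}

The next lemma is the central step. It shows that the count of arm 1 at time $t_3$ records the sign of
\[
Y=b-\beta+\Xi.
\]

\begin{lemma}[Amplification]\label{lem:amp}
Outside a negligible event, the following holds. If $|Y|\ge L^{-3}$, then $W:=z_*x_{t_3}/\sqrt N$ has the sign of $Y$, and
\begin{equation}\label{eq:W}
Q^{19}\le|W|\le Q^{21},\qquad |y_{t_3}-m_*x_{t_3}|\le|W|,\qquad |w_{t_3}|\le Q^{1/2}|W|.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_t=y_t-\sigma_tx_t$ and $R=Q^{1/10}$. Stop when one of the bounds
\begin{equation}\label{eq:boot}
|u_t|\le RA_t,\qquad |x_t|\le RA_t\sqrt{\bn_t},\qquad |w_t|\le Q^2+R^2A_t
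\end{equation}
fails. They hold at $t_2$ by Lemma~\ref{lem:plant}.

\emph{Linearization.} Since $\lambda_t\le1/20$, the ratio $A_t/\sqrt{\bn_t}$ decreases, so it is at most $1/Q$. Also $Q^3\bp_t\le A_t$. This is trivial if $\bp_t\le Q^{-3}$, and follows from \eqref{eq:A} otherwise. Hence \eqref{eq:boot} gives
\[
\eta=O(R/Q),\qquad \bn|w|/t=O(R^2A/Q),\qquad |y-mx|+z|x|/\sqrt{\bn}=\tO(RA).
\]
Note that $y-mx-zx/(2\sqrt{\bn})=u-dx$. By \eqref{eq:lin} and \eqref{eq:prob},
\begin{equation}\label{eq:err}
p_t-\bp_t=\kappa_t(u_t-d_tx_t+e_t),\qquad |e_t|=\tO(R^2A_t/Q).
\end{equation}
In particular $|p_t-\bp_t|=\tO(\omega RA_t\sqrt{\bn_t})=\tO(\bp_tR/Q)$.

Let $\zeta_t=J_t-p_t$. By \eqref{eq:dev} and the definition of $r_t$,
\[
u_{t+1}=u_t+\omega\lambda_td_tx_t+\gamma_t(x_{t+1}-x_t).
\]
Since $\gamma_t\kappa_t=\omega\lambda_t$, the terms in $x_t$ cancel when we substitute \eqref{eq:err}. We obtain
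\begin{align}
u_{t+1}&=(1+\omega\lambda_t)u_t+\omega\lambda_te_t+\gamma_t\zeta_t,\label{eq:u}\\
x_{t+1}&=(1-\kappa_td_t)x_t+\kappa_t(u_t+e_t)+\zeta_t.\label{eq:x}
\end{align}

\emph{The surplus $u_t$.} Divide \eqref{eq:u} by $A_{t+1}$ and sum. The errors $e_t$ contribute $\tO(R^2/Q)$. The martingale difference $\zeta_t-\xi_t$ has conditional variance at most $|p_t-\bp_t|$. So replacing $\zeta_t$ by $\xi_t$ changes the sum by a martingale with variation $\tO(R/Q)$ and increments $O(1/Q)$. Therefore
\begin{equation}\label{eq:usum}
\frac{u_t}{A_t}=b-\beta+\sum_{t_2\le i<t}\frac{\gamma_i\xi_i}{A_{i+1}}+O(Q^{-1/3}).
\end{equation}
By Lemma~\ref{lem:ref}(d), the right side is $\tO(1)$.

\emph{The count $x_t$.} By Lemma~\ref{lem:ref}(a), $\kappa_id_i/(\omega z_i^2)\in[0.3,0.7]$. Let $\Pi_{j,t}=\prod_{j\le i<t}(1-\kappa_id_i)$, a deterministic number in $(0,1]$. Solving \eqref{eq:x} gives
\begin{equation}\label{eq:xsum}
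x_t=\Pi_{j,t}\,x_j+\sum_{j\le i<t}\Pi_{i+1,t}\,\kappa_id_i\cdot\frac{u_i+e_i}{d_i}+\tO(\sqrt{\bn_t}).
\end{equation}
The last term bounds $\sum_i\Pi_{i+1,t}\zeta_i$, whose variation is at most $2\bn_t$. The weights $\Pi_{i+1,t}\kappa_id_i$ sum to $1-\Pi_{j,t}$. Taking $j=t_2$ shows that $|x_t|=\tO(A_t\sqrt{\bn_t})$.

\emph{The threshold $w_t$.} In \eqref{eq:dev}, write $J_t-\bp_t=(p_t-\bp_t)+\zeta_t$. By Lemma~\ref{lem:ref}(b), the predictable part of each increment of $w$ is $\tO(\omega RA_t)$. The martingale part has total variation process $\tO(1)$ and increments at most $1$. Thus $|w_t|\le Q^2+\tO(RA_t)$.

These three estimates imply \eqref{eq:boot}, so the process does not stop.

\emph{The state at $t_3$.} Let $A=A_{t_3}$ and $j=t_3-\lceil L^{-1/4}/\omega\rceil$. For $j\le i\le t_3$ we have $A_i\sim A$, $\bn_i\sim N$ and $z_i\sim z_*$. The part of $\Xi$ from round $i$ onwards is $\tO(1/A)$. If $|Y|\ge L^{-3}$, then \eqref{eq:usum} gives $u_i\sim YA$ and $e_i=o(|Y|A)$ throughout this window. Moreover $\Pi_{j,t_3}\le e^{-L^{1/4}/2}$, which is smaller than every fixed power of $1/L$. So the sum dominates in \eqref{eq:xsum}, and Lemma~\ref{lem:ref}(a) yields
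\[
1.6\le W/(YA)\le2.6.
\]
As $|Y|=\tO(1)$ and $A=\Theta(LQ^{20})$, this gives the sign and size of $W$. Next,
\[
|y_{t_3}-m_*x_{t_3}|\le|u_{t_3}|+0.1|W|\le|W|.
\]
The bound on $w_{t_3}$ follows from \eqref{eq:boot}.
\end{proof}

\begin{lemma}[Reading the sign]\label{lem:read}
Condition on any history up to $t_3$ that satisfies \eqref{eq:W}. Outside a negligible event, every action from round $t_5$ onwards is arm 2 if $W>0$, and is arm 1 if $W<0$.
\end{lemma}

\begin{proof}
\emph{Tilting.} In this stage $m_t=m_*=r_t$, so $y_t-m_*x_t$ is constant. Stop if $|x_t|>2|x_{t_3}|$ or $|w_t|>2Q^{1/2}|W|$. Until then, \eqref{eq:lin} gives $|Z_t+z_t|=O(|W|/\sqrt N)$. Since $\phi(z_t)=\tO(1/Q)$, \eqref{eq:prob} gives $|p_t-\bp_t|=\tO(|W|/(Q\sqrt N))$. Summing \eqref{eq:dev} over at most $D$ rounds and using Lemma~\ref{lem:ref}(b), we get
\[
|x_t-x_{t_3}|=\tO\bigl(|W|\sqrt N/Q^2+\sqrt N\bigr)=o(|x_{t_3}|),\qquad |w_t-w_{t_3}|=\tO(|W|).
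\]
So the process does not stop, and
\[
x_{t_4}\sim W\sqrt N/z_*,\qquad |y_{t_4}-m_*x_{t_4}|\le|W|,\qquad |w_{t_4}|\le2Q^{1/2}|W|.
\]

\emph{The race never changes direction.} Define
\[
\varsigma=-\operatorname{sign}W,\qquad \chi_t=J_t-\one\{V_t\le q\},\qquad G_t=\sum_{t_4\le i<t}|\chi_i|,\qquad \Lambda_t=\frac{|W|+\rho G_t}{3\sqrt N}.
\]
Outside a negligible event, all partial sums of $\xi_i$ in this stage are bounded by some $M=\tO(\sqrt{qD})$, and those of $(r'_i-\bth_{i+1})\xi_i$ are $\tO(Q^2)$. Note that $\rho M\le Q^{5+o(1)}=o(|W|)$. We prove by induction that
\begin{equation}\label{eq:race}
\varsigma(Z_t+z_t)\ge\Lambda_t\qquad(t_4\le t\le t_5).
\end{equation}

Suppose this holds in the earlier rounds of the race. Then each earlier $\chi_i$ is $0$ or $\varsigma$. Since $J_i-q=\chi_i+\xi_i$, we have $x_t-x_{t_4}=\varsigma G_t+O(M)$. Also $|x_t|\le|x_{t_4}|+D=o(N)$, so \eqref{eq:lin} applies. We bound its three terms.

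For the first term,
\[
y_t-m_tx_t=(y_{t_4}-m_*x_{t_4})-(m_t-m_*)x_{t_4}+(\rho+m_*-m_t)(x_t-x_{t_4}).
\]
Here $0\le m_t-m_*\le L^3/\sqrt N=o(\rho)$ and $\varsigma x_{t_4}<0$. Hence
\[
\varsigma(y_t-m_tx_t)\ge-(1+o(1))|W|+(1-o(1))\rho G_t.
\]
For the second term, $z_t=3z_*$ and $z_*/\sqrt N=o(\rho)$ give
\[
-\varsigma\,\frac{z_tx_t}{2\sqrt{\bn_t}}\ge\left(\tfrac32-o(1)\right)|W|-o(\rho G_t).
\]
For the third term, \eqref{eq:dev} and Lemma~\ref{lem:ref}(b) give $|w_t|\le2Q^{1/2}|W|+\tO(|W|+Q^2G_t/\sqrt N)$. So $\bn_t|w_t|/t=o(|W|+\rho G_t)$. Adding the three bounds proves \eqref{eq:race}.

\emph{The race finishes.} Stop if \eqref{eq:race} fails, which we have just shown to be negligible. For $z\ge1$ and any real $\Delta$,
\[
|\Phi(-z+\Delta)-\Phi(-z)|\ge\tfrac12\Phi(-z)\min\{1,|\Delta|\}.
\]
So, given the past, $|\chi_t|=1$ with probability at least $\frac q2\min\{1,\Lambda_t\}$. Divide the race into $2\lceil L\rceil$ blocks, each of length at least $D/(3L)$. The sequence $\Lambda_t$ is nondecreasing and at least $1/\sqrt N$. In a block that starts at value $\Lambda$, the increase of $G$ therefore dominates a binomial variable with mean at least $qD\min\{1,\Lambda\}/(6L)\ge T^{1/3}$. Outside a negligible event it is at least half of this mean. Then $\Lambda$ increases in the block by at least
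\[
\frac{\rho}{3\sqrt N}\cdot\frac{qD\min\{1,\Lambda\}}{12L}=\frac{L^2}{36}\min\{1,\Lambda\}.
\]
The first $\lceil L\rceil$ blocks bring $\Lambda$ to at least $1$, and the rest bring it to at least $L^3/36$. By \eqref{eq:race}, $\varsigma Z_{t_5}\ge L^2$.

\emph{Lock-in.} From $t_5$ on, each arm pays at least as much as it has ever paid. Playing the leading arm therefore does not lower its mean, and it reduces its variance. So $\varsigma Z_t\ge L^2$ for as long as that arm is played. The other arm is ever played with probability at most $T\Phi(-L^2)$, which is negligible.
\end{proof}

\subsection*{Proofs of the theorems and corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Set $\mu_-=(h-a)/v$ and $\beta=h-a-sv$. By Lemma~\ref{lem:ref}(d) and $a\le h/L$, we have $\mu_-\sim hL$ and $|\beta|\le3$. By Lemmas~\ref{lem:amp} and~\ref{lem:read}, outside a negligible event, all actions from round $3T/L$ onwards are arm 2 if $Y\ge L^{-3}$, and are arm 1 if $Y\le-L^{-3}$.

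Under $g^+$, we have $b=h-a$ with probability $1-o(1)$, independently of $\Xi$. In that case $Y/v=\Xi/v+s$. Under $g^-$, we have $Y/v=\Xi/v+s-\mu_-$.

The summands of $\Xi/v$ are $\tO(1/Q)$, so Feller's theorem applies at all thresholds in $[-3L,3L]$. The margin $L^{-3}/v=O(L^{-2})$ changes a Gaussian tail probability in this range by a factor $1+O(1/L)$. Hence
\[
\PP_{g^+}(Y\ge L^{-3})\ge(1-o(1))\Phi(s),\qquad \PP_{g^-}(Y>-L^{-3})=(1+o(1))\Phi(s-\mu_-).
\]
Negligible events do not affect these bounds, since $e^{-L^3}=o(\Phi(-3L))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let the tables differ in round $\tau$. Given the past actions, for $t>\tau$, let $p_t=\Phi(Z_t)$ and $\tilde p_t=\Phi(\tilde Z_t)$ be the probabilities of playing the arm $I_\tau$ under the two tables. In this proof, $n_t$ is one plus the number of earlier pulls of that arm, and $J_t$ indicates that it is played. Then
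\[
|Z_t|\le h\sqrt{n_t},\qquad |Z_t-\tilde Z_t|\le h/\sqrt{n_t}.
\]

\emph{Simulation.} Let $B$ be a Brownian motion with drift $\frac12$ under $\PP_g$ and drift $-\frac12$ under $\PP_{\tilde g}$. Then $B$ is its own log-likelihood ratio process. In a round where the two action probabilities agree, use an independent coin. In any other round, run $B$ until it has moved by $\ln(p_t/\tilde p_t)$ or by $\ln((1-p_t)/(1-\tilde p_t))$, and set $J_t=1$ in the first case. By optional stopping, this produces the correct law of the actions under both tables. It also shows that the time $U_t$ used in round $t$ has conditional mean $2\,\mathrm{KL}(p_t\|\tilde p_t)$ under $\PP_g$.

Let $U=\sum_tU_t$. The event $\mathcal E\cap\{U\le\mu^2\}$ depends only on the coins and on $B$ up to time $\mu^2$. The Neyman--Pearson lemma gives
\[
\PP_g(\mathcal E)\le\Phi\bigl(\Phi^{-1}(\PP_{\tilde g}(\mathcal E))+\mu\bigr)+\PP_g(U>\mu^2).
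\]
It remains to bound $U$ under $\PP_g$.

\emph{The mean time per round.} The derivative of $\ln(\Phi(z)/\Phi(-z))$ is at most $|z|+2$. So the exit interval in round $t$ has width
\[
\Delta_t\le(|Z_t|+3)h/\sqrt{n_t}\le4h.
\]
This width is the difference of the two log-odds. Taylor's theorem in the log-odds gives $2\,\mathrm{KL}(p_t\|\tilde p_t)\le p_t(1-p_t)\Delta_t^2e^{\Delta_t}$. Define
\[
z(n)=\sqrt{2\ln(T/n)},\qquad \Delta(n)=\min\{4h,(z(n)+3)h/\sqrt n\},\qquad F(n)=\Delta(n)^2e^{\Delta(n)}.
\]
If $|Z_t|\le z(n_t)$, the conditional mean of $U_t$ is at most $p_tF(n_t)$. Otherwise $p_t(1-p_t)\le e^{-Z_t^2/2}$ shows that it is $O(h^2L/T)$. Thus
\[
\EE[U_t\mid\text{past}]\le p_tF(n_t)+O(h^2L/T).
\]
We have $F(n)=O(h^2)$. The terms with $n\le L^2$ contribute $O(h^2L\ln L)$ to $\Sigma:=\sum_{n\le T}F(n)$. For the other terms $\Delta(n)=o(1)$, so
\[
\Sigma\sim h^2\int_1^T\frac{2\ln(T/n)}{n}\,dn=h^2L^2.
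\]
Since the count increases at every pull, $\sum_tF(n_t)J_t\le\Sigma$.

\emph{Concentration.} From any point of an interval of width at most $4h\le4$, the mean exit time of $B$ is $O(h^2)$. By the Markov property, $\EE[U_t^k\mid\text{past}]\le k!\,(O(h^2))^{k-1}\EE[U_t\mid\text{past}]$. With $\alpha=L^{-1/4}$ this gives
\[
\EE[e^{\alpha U_t/h^2}\mid\text{past}]\le1+(1+O(\alpha))\,\alpha p_tF(n_t)/h^2+O(L/T).
\]
Let $\alpha'=(1+C\alpha)\alpha$ for a large absolute constant $C$. Using $e^{x-y}\le e^x+e^{-y}-1$ for $x,y\ge0$, we obtain
\[
\EE\bigl[e^{(\alpha U_t-\alpha'F(n_t)J_t)/h^2}\mid\text{past}\bigr]\le1+O(L/T).
\]
Multiplying over the rounds gives $\EE\,e^{(\alpha U-\alpha'\Sigma)/h^2}\le e^{O(L)}$. Take $\mu_+^2=(1+C\alpha)\Sigma+\alpha h^2L^2\sim h^2L^2$. By Markov's inequality,
\[
\PP_g(U>\mu_+^2)\le e^{O(L)-\alpha^2L^2}\le e^{-L^{3/2}/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
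Clearly $\epsilon_{\rm one}\le\epsilon_{\rm all}$. For all $p\in[0,1]$, the Gaussian likelihood ratio gives
\[
\Phi(\Phi^{-1}(p)+\mu)\le e^\epsilon p+\Phi(\mu/2-\epsilon/\mu).
\]
So Theorem~\ref{thm:all} yields $\epsilon_{\rm all}\le\mu_+^2/2+\mu_+\sqrt{2\ln(2/\delta)}$. This is the claimed upper bound. It is $o(1)$ when $c>L^4$, which settles that case.

For $c\le L^4$, apply Theorem~\ref{thm:one} with $\Phi(s)=L\delta$, so that $s\sim-\sqrt{2\nu L}$. Since $\Phi(s-\mu)\le\Phi(s)e^{-|s|\mu-\mu^2/2}$,
\[
e^{\epsilon_{\rm one}}\ge\frac{\PP_{g^+}(I_T=2)-\delta}{\PP_{g^-}(I_T=2)}\ge(1-o(1))\,e^{\mu_-^2/2+|s|\mu_-}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Use the tables of Theorem~\ref{thm:one} with $c=1$ and $s=\mu_-/2$. With probability $1-o(1)$, every round from $3T/L$ onwards plays arm 1 under $g^-$ and arm 2 under $g^+$. In these rounds arm 1 pays $1$ and arm 2 pays $2L^{-3}$.
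\end{proof}

\section*{Conclusion}

For two-armed Thompson Sampling with Gaussian prior and polynomially small $\delta$, the last action has the same worst-case privacy loss as the whole trajectory, to first order. Each late sample is almost insensitive to an early reward once the past actions are fixed. But the past actions carry that reward's influence, and a table fixed in advance can amplify this influence without losing information to first order. Withholding the actions therefore does not reduce the variance needed to reach a fixed privacy level, to first order.

The result is asymptotic, and we have not tried to make the required horizon small. The construction also uses finely tuned real rewards that drift over time. It is open whether hiding the trajectory helps when the rewards are restricted to $\{0,1\}$, where the unobserved pull times add noise to the reward sums.

\end{document}
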